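\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Cov}{Cov}

\title{One Descent Step per Round:\\ A Short Convergence Proof for Fed-GRPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fed-GRPO (Guo et al., 2026) is a federated training method in which reward statistics set each client's aggregation weight and communication budget. Its convergence theorem bounds the average squared gradient norm by an $\mathcal{O}(1/\sqrt{T})$ term, a drift floor and a compression floor. However, the existing proof splits every round into two descent steps and adds hypotheses along the way. We give a proof of about one page, using one moment estimate and one descent inequality. Weights and budgets increase together, so Chebyshev's sum inequality controls the compression error before any expectation is taken. We obtain the full bound, with compression constant $4/3$ in place of $4$, and we drop the learning-rate cap and one of the two covariance hypotheses of the original proof. We keep that proof's condition on the aggregation weights. The printed theorem omits this condition, and a two-client example shows that it is false without it. Our proof also gives the correction term needed when the condition fails.
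\end{abstract}

\section{Introduction}

Group Relative Policy Optimization (GRPO)~\cite{shao} trains a language model by comparing the rewards of several answers to one prompt. Federated Learning (FL)~\cite{mcmahan} lets $K$ clients train a common model while their data stay local. Guo et al.~\cite{guo} combine the two in Fed-GRPO. Their Theorem~1 states that, after $T$ rounds of $S$ local steps with a suitable learning rate,
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\big\|\nabla\cL^{(t)}(\theta^{(t)})\big\|^2
\le 2\sqrt{\frac{DM}{T}}+2\sqrt{RM}+4\sqrt{K(1-\bar B)}\,G^2 .
\label{eq:source}
\end{equation}
Here $D$ is the initial optimality gap, $R$ bounds the drift of the objective, $\bar B$ is the average budget, $G$ bounds the gradients, and $M$ depends only on $G,S,K$ and the smoothness constant $L$.

The only earlier proof of Eq.~\eqref{eq:source} that we know is in Appendix~B of~\cite{guo}. Its length has three causes. First, \textbf{each round is analyzed twice}, before and after compression. Second, \textbf{errors are squared} by two uses of Young's inequality. This brings in a parameter to tune and a cubic term in the learning rate, which is then absorbed by capping the rate. Third, \textbf{budgets and updates are separated in expectation}, which takes an extra covariance hypothesis. All three steps can be omitted.

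Our contributions are the following: i) We prove Eq.~\eqref{eq:source} with a single descent inequality, under a subset of the hypotheses that the original proof uses, with a smaller floor and the explicit constant $M=\frac{16}{3}KLG^2$. ii) We show that the four assumptions listed in the printed theorem do not imply Eq.~\eqref{eq:source}, so every proof needs a further hypothesis. iii) From the same descent inequality we obtain a corrected bound under those four assumptions alone.

\section{Preliminary}

\subsection{Fed-GRPO}

We use the optimization model analyzed in~\cite{guo}. Norms and inner products are Euclidean (Frobenius). At the start of round $t$, the model $\theta^{(t)}$ and the calibrated local objectives $\cL_1^{(t)},\dots,\cL_K^{(t)}$ are known. We write $\E_t$ and $\Cov_t$ for expectation and covariance given the history up to that moment. Client $k$ starts from $\theta_k^{(t,0)}=\theta^{(t)}$ and takes $S$ stochastic gradient steps, and the server combines the compressed updates:
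\begin{equation*}
\theta_k^{(t,s+1)}=\theta_k^{(t,s)}-\eta g_k^{(t,s)},\qquad
\Delta_k^{(t)}=\theta_k^{(t,S)}-\theta^{(t)},\qquad
\theta^{(t+1)}=\theta^{(t)}+\sum_{k=1}^K w_k^{(t)}\cC_k(\Delta_k^{(t)}).
\end{equation*}
The weights and the budgets of the compressors $\cC_k$ are computed from the round's reward standard deviations $\sigma_k$:
\begin{equation}
w_k=\frac{\sigma_k}{\sum_j\sigma_j},\qquad
B_k=\operatorname{clip}\Big(B\Big(1+\alpha\Big(\hat\sigma_k-\frac1K\sum_j\hat\sigma_j\Big)\Big),\,B_{\min},\,1\Big),\qquad
\hat\sigma_k=\frac{\sigma_k}{\max_j\sigma_j}.
\label{eq:rules}
\end{equation}
Here $B\in(0,1]$ and $\alpha\ge0$, so a stronger signal receives more bandwidth. We use only two consequences of Eq.~\eqref{eq:rules}: the weights form a probability vector, and $(w_j-w_k)(B_j-B_k)\ge0$ for all $j,k$.

\subsection{Quantities in the Bound}

The global objective is $\cL^{(t)}=\sum_k w_k^{(t)}\cL_k^{(t)}$ for $t<T$, and $\cL^{(T)}$ is any extension, such as $\cL^{(T-1)}$. Set
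\begin{equation*}
A=\frac1T\sum_{t=0}^{T-1}\E\big\|\nabla\cL^{(t)}(\theta^{(t)})\big\|^2,\qquad
D=\E\Big[\cL^{(0)}(\theta^{(0)})-\inf_{0\le t\le T,\,\theta}\cL^{(t)}(\theta)\Big],\qquad
\bar B=\frac1{KT}\sum_{t,k}\E B_k^{(t)}.
\end{equation*}
In~\cite{guo}, $D$ and $\bar B$ are treated as constants. Taking expectations covers that case as well as the random one. We assume $D<\infty$, and any upper bound may be used in its place. Finally, the weighted sampling noise and its average alignment against the gradient are
\begin{equation}
n^{(t)}=\frac1S\sum_{k=1}^K\sum_{s=0}^{S-1}w_k^{(t)}\big(g_k^{(t,s)}-\E_t g_k^{(t,s)}\big),\qquad
N=-\frac1T\sum_{t=0}^{T-1}\E\big\langle\nabla\cL^{(t)}(\theta^{(t)}),n^{(t)}\big\rangle .
\label{eq:noise}
\end{equation}

\section{Analysis on a Single Round}

Three observations account for the shorter proof. We drop the round index here.

\textbf{Observation 1: Errors need not be squared.} The global gradient has norm at most $G$. An error in the server step therefore changes the linear term of the descent inequality by at most $G$ times its norm. \emph{Client drift and compression can thus be handled together, without an intermediate iterate or Young's inequality.}

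\textbf{Observation 2: Weights and budgets are ordered alike.} Section~4.3 of~\cite{guo} notes this as a feature of the design, but the proof there does not use it. By Chebyshev's sum inequality it gives $\sum_k w_k(1-B_k)\le\frac1K\sum_k(1-B_k)$ on every sample path. \emph{This replaces the hypothesis on $\Cov(B_k,\|\Delta_k\|^2)$.}

\textbf{Observation 3: One moment estimate suffices.} The distance traveled by a client controls its drift, its compression error and its share of the server step. \emph{We estimate this distance once and use it for all three.}

\section{Convergence Analysis}

Assumptions~\ref{as:smooth}--\ref{as:drift} are those of~\cite{guo}, in the form in which its proof uses them. That paper displays only the quadratic upper bound for smoothness, but its drift estimate uses the Lipschitz form. Its proof also takes the gradients to be unbiased and applies the moment bound at every parameter value.

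\begin{assumption}[$L$-smoothness]\label{as:smooth}
Every $\nabla\cL_k^{(t)}$ is $L$-Lipschitz, where $L>0$. Consequently, any convex combination $F$ of the $\cL_k^{(t)}$ satisfies $F(\theta+u)\le F(\theta)+\langle\nabla F(\theta),u\rangle+\frac L2\|u\|^2$.
\end{assumption}

\begin{assumption}[Bounded stochastic gradient]\label{as:grad}
Given the history before its sample is drawn, $g_k^{(t,s)}$ has mean $\nabla\cL_k^{(t)}(\theta_k^{(t,s)})$ and second moment at most $G^2$, where $G>0$.
\end{assumption}

\begin{assumption}[Bounded compression error]\label{as:comp}
For every $\Delta$, we have $\|\cC_k(\Delta)-\Delta\|^2\le(1-B_k)\|\Delta\|^2$, where $B_k\in[0,1]$ is the current budget.
\end{assumption}

\begin{assumption}[Bounded average calibration drift]\label{as:drift}
We have
\[
\frac1T\sum_{t=0}^{T-1}\E\big|\cL^{(t+1)}(\theta^{(t+1)})-\cL^{(t)}(\theta^{(t+1)})\big|\le R.
\]
\end{assumption}

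The next assumption also comes from~\cite{guo}, where it enters only in Appendix~B. Part (a) is used tacitly, when $\nabla\cL^{(t)}(\theta^{(t)})$ is moved outside $\E_t$. Part (b) is assumed explicitly, through the two conditions on the number called $\delta_t$ there.

\begin{assumption}[Weak dependence of the weights]\label{as:weights}
For every $t$: \textup{(a)} the vector $\nabla\cL^{(t)}(\theta^{(t)})$ is determined at the start of round $t$; and \textup{(b)} $\|\Cov_t(w_k^{(t)},g_k^{(t,s)})\|\le\frac1{4K}\E\|\nabla\cL^{(t)}(\theta^{(t)})\|$ for all $k,s$.
\end{assumption}

We can now state the result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:drift}, every learning rate $\eta>0$ gives
\begin{equation}
A\le\frac{D/T+R}{\eta S}+3KLG^2\eta S+\sqrt{K(1-\bar B)}\,G^2+N.
\label{eq:general}
\end{equation}
If Assumption~\ref{as:weights} also holds, then $N\le A/4$, and the learning rate $\eta=\frac1S\sqrt{\frac{D/T+R}{3KLG^2}}$ gives
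\begin{equation}
A\le2\sqrt{\frac{DM}{T}}+2\sqrt{RM}+\frac43\sqrt{K(1-\bar B)}\,G^2,
\qquad M=\frac{16}{3}KLG^2 .
\label{eq:main}
\end{equation}
In particular, Eq.~\eqref{eq:source} holds.
\end{theorem}

As in~\cite{guo}, the learning rate is proportional to $\sqrt{D/T+R}$. The constant $M$ now depends neither on $S$ nor on a cap for $\eta$. Assumption~\ref{as:weights} is a real restriction when the weights are computed from the current round's samples. The following result, proved in Appendix~\ref{app:example}, shows that it cannot be deleted. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:example}
There is an instance with $K=2$ and $S=1$ that satisfies Assumptions~\ref{as:smooth}--\ref{as:drift} and \ref{as:weights}\textup{(b)}, with $L=5/2$, $G=3$, $R=0$, $D\le1/2$ and all budgets equal to $1$, in which $A=N=1/8$ for every $\eta$ and $T$. Hence, whatever the constant $M$, Eq.~\eqref{eq:source} fails for $T>128M$.
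\end{proposition}

\section{Related Work}

The bound, the assumptions and the covariance treatment of the weights are due to Guo et al.~\cite{guo}, and our tools are standard. Summing a descent inequality is the usual approach to non-convex stochastic gradient methods~\cite{ghadimi}. Ajalloeian and Stich~\cite{ajalloeian} split an update into gradient, bias and noise for a fixed objective. Stich~\cite{stich} and Yu et al.~\cite{yu} bound the displacement of local models by gradient moments. Telescoping with a moving objective appears in~\cite{guo} and in Iwakiri et al.~\cite{iwakiri}, and Chebyshev's sum inequality is classical~\cite{hlp}. Among federated results, Li and Li~\cite{li} obtain a compression floor for uniform weights and a fixed objective, and Chen et al.~\cite{chen} obtain an error floor for a different reward-dependent weighting. Horv\'ath et al.~\cite{horvath} observe that normalizing weights over a random set of clients biases aggregation, an effect related to Proposition~\ref{prop:example}. What we add is the use of the common ordering of weights and budgets, the resulting one-step proof, and the counterexample.

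\section{Conclusion}

The Fed-GRPO bound follows from one moment estimate, Chebyshev's sum inequality and one descent inequality per round. This argument needs fewer hypotheses than the original and gives a smaller compression floor. It also confines the dependence between weights and samples to the single term $N$, which vanishes when the weights are chosen before the round and cannot be omitted in general.

\begin{thebibliography}{99}
\bibitem{ajalloeian} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem{chen} P.~Chen, S.~Li, K.~Wang, Y.~Yuan, K.~Han, J.~Luo, and F.~Li. FGRPO: Federated GRPO with adaptive aggregation on non-IID data. arXiv:2606.03094, 2026.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.
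\bibitem{guo} P.~Guo, S.~Zeng, Z.~Li, W.~Zheng, M.~Liu, and L.~Qu. Fed-GRPO: Reward-signal-driven federated group relative policy optimization. arXiv:2610.11502, 2026.
\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 1934.
\bibitem{horvath} S.~Horv\'ath, M.~Sanjabi, L.~Xiao, P.~Richt\'arik, and M.~Rabbat. FedShuffle: Recipes for better use of local work in federated learning. arXiv:2204.13169, 2022.
\bibitem{iwakiri} H.~Iwakiri, T.~Kamijima, S.~Ito, and A.~Takeda. Prediction-correction algorithm for time-varying smooth non-convex optimization. arXiv:2402.06181, 2024.
\bibitem{li} X.~Li and P.~Li. Analysis of error feedback in federated non-convex optimization with biased compression. arXiv:2211.14292, 2022.
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
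\bibitem{shao} Z.~Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
\bibitem{stich} S.~U. Stich. Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.
\bibitem{yu} H.~Yu, S.~Yang, and S.~Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In \emph{AAAI}, 2019. arXiv:1807.06629.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $\gamma=\eta S$. Fix a round $t$ and drop its index. Write $\theta=\theta^{(t)}$, $a=\nabla\cL(\theta)$ and $u=\theta^{(t+1)}-\theta$, and write $\theta_{k,s}$, $g_{k,s}$ for the local iterates and gradients. With $n$ as in Eq.~\eqref{eq:noise}, the server step is
\begin{equation*}
u=-\gamma(a+n+h)+e,\qquad
h=\frac1S\sum_{k,s}w_k\big(\E_t g_{k,s}-\nabla\cL_k(\theta)\big),\qquad
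e=\sum_k w_k\big(\cC_k(\Delta_k)-\Delta_k\big).
\end{equation*}

\emph{Local steps.} Assumption~\ref{as:grad} gives $\|a\|\le\sum_k w_k\|\E_t g_{k,0}\|\le G$. By the triangle inequality in $L^2$, it also gives
\begin{equation}
\E_t\|\theta_{k,s}-\theta\|^2\le\gamma^2G^2\qquad(0\le s\le S).
\label{eq:moment}
\end{equation}
Since $\E_t g_{k,s}=\E_t\nabla\cL_k(\theta_{k,s})$, Assumption~\ref{as:smooth} yields $\|h\|\le L\max_{k,s}\E_t\|\theta_{k,s}-\theta\|\le L\gamma G$. Since $w_k\le1$, the case $s=S$ of Eq.~\eqref{eq:moment} shows that $Q=\sum_k w_k\|\Delta_k\|^2$ satisfies $\E Q\le K\gamma^2G^2$.

\emph{Compression.} Let $b=\frac1K\sum_k(1-B_k)\le1$. Expanding $\sum_{j,k}(w_j-w_k)(B_j-B_k)\ge0$ gives Chebyshev's inequality $\sum_k w_k(1-B_k)\le b$. By Assumption~\ref{as:comp} and Cauchy--Schwarz,
\begin{equation*}
\|e\|\le\sum_k w_k\sqrt{1-B_k}\,\|\Delta_k\|\le\sqrt{bQ},
\qquad
\|u\|\le\sum_k w_k\|\Delta_k\|+\|e\|\le2\sqrt Q .
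\end{equation*}

\emph{Descent.} Insert these bounds into $\cL(\theta+u)\le\cL(\theta)+\langle a,u\rangle+\frac L2\|u\|^2$. Almost surely,
\begin{equation}
\gamma\langle a,a+n\rangle\le\cL^{(t)}(\theta^{(t)})-\cL^{(t)}(\theta^{(t+1)})+LG^2\gamma^2+2LQ+G\sqrt{bQ}.
\label{eq:descent}
\end{equation}
Summed over $t$, the differences of objective values equal
\begin{equation*}
\cL^{(0)}(\theta^{(0)})-\cL^{(T)}(\theta^{(T)})+\sum_{t=0}^{T-1}\big(\cL^{(t+1)}(\theta^{(t+1)})-\cL^{(t)}(\theta^{(t+1)})\big),
\end{equation*}
which has expectation at most $D+RT$ by Assumption~\ref{as:drift}. Now average Eq.~\eqref{eq:descent} over both the rounds and the randomness. The average of $b$ is $1-\bar B$, so by Cauchy--Schwarz the average of $\sqrt{bQ}$ is at most $\gamma G\sqrt{K(1-\bar B)}$. Therefore
\begin{equation*}
\gamma(A-N)\le\frac DT+R+(1+2K)LG^2\gamma^2+\gamma\sqrt{K(1-\bar B)}\,G^2 .
\end{equation*}
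As $1+2K\le3K$, this proves Eq.~\eqref{eq:general}.

\emph{Weights.} By definition, $\E_t n=\frac1S\sum_{k,s}\Cov_t(w_k,g_{k,s})$. Under Assumption~\ref{as:weights}, part (b) gives $\|\E_t n\|\le\frac14\E\|a\|$, and part (a) then gives
\begin{equation*}
-\E\langle a,n\rangle=-\E\langle a,\E_t n\rangle\le\tfrac14(\E\|a\|)^2\le\tfrac14\E\|a\|^2 .
\end{equation*}
Thus $N\le A/4$. With the stated learning rate, Eq.~\eqref{eq:general} becomes
\begin{equation*}
\tfrac34A\le2\sqrt{3KLG^2(D/T+R)}+\sqrt{K(1-\bar B)}\,G^2,
\end{equation*}
and $\sqrt{x+y}\le\sqrt x+\sqrt y$ gives Eq.~\eqref{eq:main}. (If $D=R=0$, the stated rate is $0$. The model then stays at $\theta^{(0)}$, which minimizes every $\cL^{(t)}$, so $A=0$.)
\end{proof}

\paragraph{Other budget rules.}
The proof also covers budgets that are not ordered like the weights, if one keeps the second covariance hypothesis of~\cite{guo}, namely $\Cov(B_k,\|\Delta_k\|^2)\ge-\frac12\gamma^2G^2\,\E b$. In that case $\|e\|\le\sqrt Q$ still holds, and $\E\|e\|^2\le\sum_k\E[(1-B_k)\|\Delta_k\|^2]\le\frac32K\gamma^2G^2\,\E b$. Using $\|e\|$ in place of $\sqrt{bQ}$ in Eq.~\eqref{eq:descent} changes the constant $\frac43$ to $\frac43\sqrt{3/2}$, which is still less than $4$.

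\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
Take $\theta\in\mathbb R$, $\theta^{(0)}=0$ and $B_{\min}=1$, so that nothing is compressed. In every round, the two clients draw independent samples $\xi_1,\xi_2$, uniform on $\{2,3\}$. Their sample losses are $\xi_1\sin\theta$ and $-\xi_2\sin\theta$, and their statistics are $\sigma_k=1/\xi_k$. Then $\cL_1=-\cL_2=\frac52\sin\theta$, and Assumptions~\ref{as:smooth}--\ref{as:comp} hold with $L=5/2$ and $G=3$.

Since $\sigma_1g_1+\sigma_2g_2=\cos\theta-\cos\theta=0$, the model stays at $0$ for every learning rate. The global objective is
\begin{equation*}
\cL^{(t)}(\theta)=\frac52\cdot\frac{\xi_2-\xi_1}{\xi_1+\xi_2}\,\sin\theta,
\end{equation*}
which is identically $0$ with probability $1/2$ and is $\pm\frac12\sin\theta$ otherwise. With $\cL^{(T)}=\cL^{(T-1)}$, we get $R=0$, $D\le1/2$, $\E|\nabla\cL^{(t)}(0)|=1/4$ and $A=1/8$. Moreover $\nabla\cL^{(t)}(0)+n^{(t)}=w_1g_1+w_2g_2=0$, so $N=A$.

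To check Assumption~\ref{as:weights}(b), compute
\begin{equation*}
\Cov_t(w_1,g_1)=\E\frac{\xi_1\xi_2}{\xi_1+\xi_2}-\frac12\cdot\frac52=\frac{49}{40}-\frac{50}{40}=-\frac1{40}.
\end{equation*}
By symmetry $\Cov_t(w_2,g_2)=\frac1{40}$. Both are smaller in absolute value than the threshold $\frac1{4K}\cdot\frac14=\frac1{32}$. The second covariance hypothesis of~\cite{guo} holds as well, because the budgets are constant. Finally, the right side of Eq.~\eqref{eq:source} is at most $\sqrt{2M/T}$, which is less than $1/8$ when $T>128M$.
\end{proof}

\end{document}
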